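# Lower bounds for solving regular square systems with bounded inexact Newton steps

Claude

*Autonomous unpublished manuscript*

We study square nonlinear systems that admit, throughout a level set, a feasible inexact Newton step with forcing term $\theta$ and length at most $M$. Let $R=M/(1-\theta)$. For small $\varepsilon$ and polynomially large dimension, the worst-case number of evaluations needed to reach residual $\varepsilon$ is of order $LR^2/\varepsilon$ if the Jacobian is $L$-Lipschitz. It is of order $LR^2/\varepsilon^2$ for possibly nonsmooth equations whose merit function has a quadratic upper model with constant $L$. Backtracking attains both orders. The lower bounds are proved on a ball, for systems with everywhere nonsingular Jacobians, and cover randomized methods using all derivatives. A second construction treats unconstrained square systems with a Lipschitz, uniformly invertible Jacobian. In polynomially large dimension, the damped Newton method is optimal for halving their residual, up to a polylogarithmic factor.

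**Keywords:** inexact Newton method, constrained system, nonsmooth equation, oracle complexity, lower bound

*Mathematics Subject Classification:* 65H10, 65Y20

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be Lipschitz continuous. We are concerned with the cost of solving
$$F(x)=0,\qquad x\in\Omega. \tag{1}$$

Inexact Newton methods are due to Dembo, Eisenstat and Steihaug [3]. They were globalized by Eisenstat and Walker in [4] and adapted to constraints by Kozakevich, Martínez and Santos in [6]. Śmietański in [11] considered the nonsmooth problem (1). Each iteration of his Algorithm 2 requires a step $s$ with
$$x+s\in\Omega,\qquad \|s\|\le M,\qquad \|Vs+F(x)\|\le\theta\|F(x)\|, \tag{2}$$
where $V$ belongs to the B-differential $\partial_BF(x)$, the set of limits of Jacobians at points tending to $x$. The analysis in [11] is asymptotic. We ask how many evaluations suffice when such steps exist, and whether another method could use fewer.

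The closest results concern equations with an $L$-Lipschitz Jacobian of full row rank, whose singular values are at least $\mu$. Put $\kappa=L\|F(x^{(0)})\|/\mu^2$. The modified Gauss–Newton method of Nesterov [8] and the damped Newton method (see Polyak and Tremba [10]) reach the region of quadratic convergence in $O(1+\kappa)$ steps. Yudin and Gasnikov in [13, Theorem 18] proved a matching lower bound for methods that move in the span of the observed Jacobian rows. They also describe a bound of Shi and Wang for deterministic methods, with regularity imposed only at the queried points. Yue, Fang and Lin in [14] gave a related bound under the Polyak–Łojasiewicz inequality.

The hard instances of [13] have one equation and many unknowns. Padding them with zero equations gives Jacobians of rank one, whereas [11] assumes nonsingular ones at the solution. The bounds of Hirsch, Papadimitriou and Vavasis [5] concern square systems, but do not require nonsingular Jacobians. The difficulty in the regular square case is that the additional equations determine the Newton path, and they must not disclose its later parts.

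We give two constructions that overcome this difficulty, both in polynomially large dimension. The first gives the exact order of complexity under (2) and either of two smoothness assumptions. It shows that Algorithm 2 of [11] is within a logarithmic factor of optimal as $\varepsilon\to0$, and a small change removes that factor. The second gives the lower bound $c\kappa/\ln^6\kappa$ for square systems with $\|JF(x)^{-1}\|\le1/\mu$ on all of $\mathbb R^n$. Neither needs a span assumption.

Hiding a chain of coordinates by a rotation is a known technique, see Nemirovsky and Yudin [7], Woodworth and Srebro [12], and Carmon, Duchi, Hinder and Sidford [2]. Our first scalar function is modelled on the chain of [2]. The new ingredient is the construction of chains that are diffeomorphisms.

Section 2 contains the upper bound, sections 3 and 4 the two lower bounds, and section 5 the conclusions.

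**Notation.** $\|\cdot\|$ is the Euclidean norm or the induced operator norm, $\|\cdot\|_1$ is the $\ell_1$ norm, and $\ln^+=\max\{0,\ln\}$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

## 2 Algorithm and its properties

Fix $x^{(0)}\in\Omega$, $\theta\in[0,1)$ and $M,L>0$. Put
$$f=\tfrac12\|F\|^2,\qquad L_F=\{x\in\Omega:\|F(x)\|\le\|F(x^{(0)})\|\},\qquad R=\frac M{1-\theta}.$$

**Assumption B:** For all $x\in L_F$ and $V\in\partial_BF(x)$, some $s$ satisfies (2).

**Assumption C$_1$:** $F$ is continuously differentiable near $\Omega$, and $JF$ is $L$-Lipschitz on $\Omega$.

**Assumption C$_2$:** For all $x\in L_F$, $y\in\Omega$ and $V\in\partial_BF(x)$,
$$f(y)\le f(x)+F(x)^TV(y-x)+\tfrac L2\|y-x\|^2.$$

**Remark:** Assumption B guarantees that the algorithm of [11] does not break down. Assumption C$_2$ is a quantitative form of condition (9) of [11]. It allows nonsmooth equations, for example $F_i=|g_i|$ with smooth $g_i$ and compact $\Omega$, as in Example 1 of [11].

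**Algorithm 1.** Let $\sigma\in(0,1)$, $0<\tau_1\le\tau_2<1$, $\gamma=1-\theta^2$ and $\alpha_0=1$. Iteration $k$ is as follows.

*Step 1.* Find $s^{(k)}$ satisfying (2) at $x^{(k)}$, and put $y=x^{(k)}+\alpha_ks^{(k)}$.

*Step 2.* Put $x^{(k+1)}=y$ if $\|F(y)\|\le\|F(x^{(k)})\|$, and $x^{(k+1)}=x^{(k)}$ otherwise.

*Step 3.* Call the iteration successful if
$$\|F(y)\|\le\left(1-\frac{\sigma\gamma\alpha_k}2\right)\|F(x^{(k)})\|. \tag{3}$$
In that case put $\alpha_{k+1}=\min\{1,2\alpha_k\}$. Otherwise take $\alpha_{k+1}\in[\tau_1\alpha_k,\tau_2\alpha_k]$.

Algorithm 2 of [11] differs only in putting $\alpha_{k+1}=1$ after a success. The following estimate uses the standard backtracking argument.

**Theorem 1** *Let $q\in\{1,2\}$, let B and C$_q$ hold, and put $N=LR^2/\varepsilon^q$. Algorithm 1 reaches $\|F(x^{(k)})\|\le\varepsilon$ within*
$$C\left(1+N+\frac1{1-\theta}\ln^+\frac{2\|F(x^{(0)})\|^q}{LM^2}\right) \tag{4}$$
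*iterations, where $C$ depends only on $\sigma,\tau_1,\tau_2$. For Algorithm 2 of [11] the same bound holds with an additional factor $1+\ln^+N$.*

**Proof.** Let $s$ satisfy (2) at $x\in L_F$, and let $r=\|F(x)\|$ and $\alpha\in(0,1]$. Under C$_1$ and C$_2$, respectively,
$$\|F(x+\alpha s)\|\le(1-\alpha(1-\theta))r+\tfrac12L\alpha^2M^2,$$
$$\|F(x+\alpha s)\|^2\le(1-2\alpha(1-\theta))r^2+L\alpha^2M^2.$$
Since $\gamma/2\le1-\theta\le\gamma$, test (3) is passed whenever
$$\alpha\le\bar\alpha(r):=\frac{2(1-\sigma)(1-\theta)r^q}{LM^2}.$$
The residuals $r_k=\|F(x^{(k)})\|$ do not increase. By induction, $\alpha_k\ge\min\{1,\tau_1\bar\alpha(r_k)\}$.

Suppose that $r_K>\varepsilon$, and consider the iterations $k<K$. A success with $\tau_1\bar\alpha(r_k)\le1$ increases $r_k^{-q}$ by at least $\sigma(1-\sigma)\tau_1/(LR^2)$. There are at most $CN$ of these. Every other success has $\alpha_k=1$ and $r_k^q>LM^2/2$, and multiplies the residual by at most $1-\sigma(1-\theta)/2$. So the number $S$ of successes is bounded by (4).

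Finally,
$$\min\{1,\tau_1\bar\alpha(\varepsilon)\}\le\alpha_K\le2^S\tau_2^{K-S},\qquad 1/\bar\alpha(\varepsilon)\le CN.$$
Hence $K-S\le C(1+S+\ln^+N)$. With the rule of [11], the bound on $S$ is unchanged, and at most $C(1+\ln^+N)$ failures occur in a row. ■

**Remark:** We do not use the superlinear rate stated in [11], which needs more than a fixed $\theta>0$. For $F(x)=x$, the steps $s=-(1-\theta)x$ satisfy (2) and (3) near $0$ and converge only linearly.

## 3 Lower bound for bounded steps

By a *method* we mean any measurable, possibly randomized, rule that adaptively selects points $z_1,z_2,\ldots\in\mathbb R^n$. At each point it receives $F$ and its derivatives of all orders. It knows $\Omega$ and the parameters of the problem, and it may leave $\Omega$. Its output counts as one of the selected points.

We first isolate the structure common to both constructions. Given $\delta>0$, let
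$$X_j=\{x\in\mathbb R^T:|x_i|<\delta\text{ for all }i\ge j\},\qquad j=1,\ldots,T.$$
A $C^\infty$ map $G:\mathbb R^T\to\mathbb R^T$ is a *$(\delta,\eta)$-chain* if the following hold on each $X_j$:

(a) $G_1,\ldots,G_j$ depend only on $x_1,\ldots,x_j$;

(b) $G_i(x)=\eta x_i$ for $i>j$.

For an $n\times T$ matrix $U$ with orthonormal columns $u_1,\ldots,u_T$, put
$$F_U(z)=UG(U^\top z)+\eta(z-UU^\top z).$$
In suitable orthonormal coordinates, this is the direct sum of $G$ and $\eta$ times the identity.

**Lemma 2** *Let $G$ be a $(\delta,\eta)$-chain, and let $n\ge T+2(D/\delta)^2\ln(8T^2)$. For every method whose points have norm at most $D$, there is a $U$ such that its run on $F_U$ satisfies*
$$U^\top z_1,\ldots,U^\top z_T\in X_T$$
*with probability at least $3/4$.*

**Proof.** Fix the random seed of the method and draw $U$ uniformly. Let $P_k$ be the projection onto the first $k$ coordinates, let $\Phi(x)=G(x)-\eta x$, and put
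$$F^k(z)=\eta z+UP_k\Phi(P_kU^\top z).$$
This map depends only on $u_1,\ldots,u_k$. It equals $F_U$ on the open set where $U^\top z\in X_k$.

Consider the auxiliary run in which the $k$th point $\tilde z_k$ is answered using $F^k$. Then $\tilde z_k$ depends only on $u_1,\ldots,u_{k-1}$. Given these columns, each $u_i$ with $i\ge k$ is uniform on the unit sphere of their orthogonal complement.

A uniform unit vector in $\mathbb R^d$ has inner product at least $t>0$ with a fixed unit vector with probability at most $e^{-dt^2/2}$ [1, Lemma 2.2]. Hence
$$\Pr\left(|u_i^\top\tilde z_k|\ge\delta\right)\le2e^{-(n-T)\delta^2/(2D^2)}\le\frac1{4T^2},\qquad i\ge k.$$
So, with probability at least $3/4$, we have $U^\top\tilde z_k\in X_k\subset X_T$ for all $k\le T$. On this event the auxiliary and true runs coincide, by induction. Averaging over the seed gives a suitable fixed $U$. ■

From now on, fix a nondecreasing $C^\infty$ function $h$ with $h=0$ on $(-\infty,0]$ and $h=1$ on $[1,\infty)$. Put $H(t)=\int_{-\infty}^th$. Then
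$$H(t)\ge\max\{0,t-1\},\qquad 0\le th(t)-H(t)\le1. \tag{5}$$
Let $\zeta(t)=t-H(t-1)+H(-t-1)$. Thus $\zeta(t)=t$ on $[-1,1]$, $|\zeta|\le2$, $0\le\zeta'\le1$, and $\zeta'=0$ outside $[-2,2]$.

For $T\ge3$ and $\eta>0$, define
$$\varphi(x)=\sum_{i=1}^Tx_i+\sum_{i=1}^{T-1}\Big[-H(x_i-3)+h(x_i-1)\big(2+\zeta(x_{i+1})\big)-\zeta(x_{i+1})\Big],$$
$$c_1=H(x_1-2),\qquad c_i=c_{i-1}h(x_i-2)\quad(1<i<T),\qquad c_T=0,$$
and
$$G_1=\varphi-12T,\qquad G_i=\eta(x_i-c_{i-1}+c_i)\quad(i\ge2). \tag{6}$$
The last $T-1$ equations describe a cascade of reservoirs. Reservoir $i$ receives $c_{i-1}$ and passes on $c_i$, which is zero until its level exceeds $2$.

**Lemma 3** *The map (6) has the following properties.*

*(i) It is a $(1,\eta)$-chain, $\|G(0)\|=12T$, and $\|G\|>6T$ on $X_T$.*

*(ii) $\|\nabla\varphi\|\le C\sqrt T$ and $\|\nabla^2\varphi\|\le C$ on $\mathbb R^T$.*

*(iii) It is a diffeomorphism of $\mathbb R^T$, and $\|x-JG(x)^{-1}G(x)\|\le C_0T$ for all $x$, with an absolute constant $C_0$.*

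**Proof.** (i) On $X_j$, the bracket with index $i\ge j$ equals $-x_{i+1}$, and $c_i=0$ for $i\ge j$. This gives (a) and (b). Also $G(0)=(-12T,0,\ldots,0)$. By (5), $x_i-H(x_i-3)\le4$, and the rest of each bracket is at most $2$. So $\varphi<6T$ on $X_T$.

(ii) We have
$$\partial_i\varphi=1-h(x_i-3)-\big(1-h(x_{i-1}-1)\big)\zeta'(x_i)+h'(x_i-1)\big(2+\zeta(x_{i+1})\big).$$
The third term is absent for $i=1$, and the second and fourth are absent for $i=T$. The second and third terms are never both nonzero, so $0\le\partial_i\varphi\le C$. The Hessian is tridiagonal with bounded entries. This proves (ii).

The same formula shows that
$$\partial_i\varphi\ge1\quad\text{if }(i=1\text{ or }x_{i-1}\ge2)\text{ and }(i=T\text{ or }x_i\le3). \tag{7}$$
By (5) and the compact supports of $h'$ and $\zeta'$, we also have
$$|\varphi(x)-\nabla\varphi(x)^\top x|\le CT. \tag{8}$$

(iii) We solve $G(x)+JG(x)(y-x)=0$ for $y$. Let $\hat c_i=c_i(x)+\nabla c_i(x)^\top(y-x)$. The last $T-1$ equations read
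$$y_i=\hat c_{i-1}-\hat c_i.$$
For $1<i<T$, put $k_i=c_{i-1}h'(x_i-2)\ge0$. The product rule gives
$$\hat c_i=h(x_i-2)\hat c_{i-1}+k_i(y_i-x_i).$$
Eliminating $y_i$, we obtain
$$\hat c_i=\beta_i\hat c_{i-1}+e_i,\qquad\beta_i=\frac{h(x_i-2)+k_i}{1+k_i},\qquad e_i=-\frac{k_ix_i}{1+k_i}. \tag{9}$$
The recursion also holds for $i=1$, with $\hat c_0=y_1$, $\beta_1=h(x_1-2)$ and $e_1=H(x_1-2)-\beta_1x_1$. It holds for $i=T$ with $\beta_T=e_T=0$. In all cases $0\le\beta_i\le1$ and $|e_i|\le3$. For $i<T$, we have $\beta_i=0$ if $x_i\le2$, and $\beta_i=1$ if $x_i\ge3$.

Thus the solutions of the last $T-1$ equations are $y=y_1\xi+v$, where
$$\xi_1=1,\qquad\xi_i=\beta_1\cdots\beta_{i-1}(1-\beta_i)\quad(i\ge2),\qquad\sum_{i\ge2}\xi_i=\beta_1.$$
Here $v_1=0$. Each $e_j$ contributes $-e_j$ to $v_j$ if $j\ge2$, and is distributed over the later coordinates with nonnegative weights of sum at most one. Hence $\|v\|_1\le6T$.

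If $i\ge2$ and $\xi_i>0$, then (7) applies. Moreover, either $\partial_1\varphi\ge1$ or $\beta_1=1$. Therefore
$$\nabla\varphi^\top\xi\ge\partial_1\varphi+\beta_1\ge1. \tag{10}$$
The remaining equation is
$$y_1\nabla\varphi^\top\xi=12T+\nabla\varphi^\top x-\varphi-\nabla\varphi^\top v.$$
By (8) and (10), it has a unique solution, and $|y_1|\le CT$. So $JG(x)$ is nonsingular and $\|y\|\le2|y_1|+6T\le C_0T$.

Finally, prescribe the values of $G_2,\ldots,G_T$. Each map $x_i\mapsto x_i+c_{i-1}h(x_i-2)$ is an increasing bijection of $\mathbb R$. So $x_1\in\mathbb R$ determines the other coordinates successively. The resulting curve has tangent $\xi$, and by (10) $G_1$ takes every real value exactly once on it. Hence $G$ is bijective. ■

**Theorem 4** *There are absolute constants $c,C>0$ with the following property. Let $q\in\{1,2\}$, $\theta\in[0,1)$ and $L,M,\varepsilon>0$ satisfy*
$$N=\frac{LM^2}{(1-\theta)^2\varepsilon^q}\ge C.$$
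*Let $n\ge CN^2\ln N$, and let $\Omega$ be the closed ball of diameter $R$ centred at $x^{(0)}=0$. For every method there is an injective, Lipschitz, $C^\infty$ map $F:\mathbb R^n\to\mathbb R^n$ such that:*

*(i) $JF$ is nonsingular everywhere, $F$ has a zero in $\Omega$, and $\|F(0)\|=2\varepsilon$;*

*(ii) the exact Newton iteration maps $\Omega$ into itself, and B and C$_q$ hold;*

*(iii) with probability at least $3/4$, the first $\lfloor cN\rfloor$ points selected by the method all have residual greater than $\varepsilon$.*

**Proof.** Take (6) with $T=\lfloor cN\rfloor$, and put $D=C_0T$. Choose $\eta\le1$ so small that the first two derivatives of $(G_2,\ldots,G_T)$ have norm at most $1$ on the ball of radius $D$. By Lemma 3(ii),
$$\|JF_U(z)\|\le C\sqrt T,\qquad\|F_U''(z)\|\le C\qquad\text{for }\|z\|\le D.$$

Let $\pi$ be a smooth, Lipschitz, radial diffeomorphism of $\mathbb R^n$ onto the open ball of radius $3D$, equal to the identity on the ball of radius $2D$. Put
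$$F(z)=aF_U(\pi(z/b)),\qquad a=\frac\varepsilon{6T},\qquad b=\frac R{2D}.$$

By Lemma 3(iii), every Newton iterate of $F_U$ has norm at most $D$. This includes the zero of $F_U$, which is its own Newton iterate. We obtain (i) and the invariance of $\Omega$. The exact Newton step at a point of $\Omega$ therefore has length at most $R$. Multiplied by $1-\theta$, it satisfies (2), so B holds.

On $\Omega$ we have
$$\|JF\|\le C\varepsilon\sqrt T/R,\qquad\|F''\|\le C\varepsilon T/R^2.$$
For $q=1$ and small $c$, this gives C$_1$. For $x\in L_F$ and $y\in\Omega$, these bounds and $\|F(x)\|\le2\varepsilon$ give
$$\begin{aligned}f(y)&=f(x)+F(x)^\top(F(y)-F(x))+\tfrac12\|F(y)-F(x)\|^2\\&\le f(x)+F(x)^\top JF(x)(y-x)+\frac{C\varepsilon^2T}{R^2}\|y-x\|^2.\end{aligned}$$
For $q=2$ and small $c$, this gives C$_2$.

An evaluation of $F$ and its derivatives at $z$ can be simulated by one evaluation of $F_U$ and its derivatives at $\pi(z/b)$, a point of norm less than $3D$. Lemma 2 and Lemma 3(i) now give (iii). ■

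**Remark:** Fix $L,M,\theta$ and an upper bound on the initial residual. The last term of (4) does not depend on $\varepsilon$. So, for all sufficiently small $\varepsilon$, the worst-case complexity over all dimensions and all $\Omega$ is
$$\Theta\left(\frac{LM^2}{(1-\theta)^2\varepsilon^q}\right),$$
with absolute constants. Exact Newton steps are included as the case $\theta=0$.

## 4 Uniformly regular version of the lower bound

The small factor $\eta$ in (6) makes the inverse Jacobian large. To keep it bounded, we replace the cascade by a balanced binary tree. A block of $2^k$ coordinates will have a progress function with gradient of order $2^{k/2}$. We cap this function over a range of length nearly $2^k$, which adds little to its second derivative.

Let $T=2^m$ with $m\ge1$. For $1\le k\le m$, define
$$\omega_k=2^{-k/4}+\frac1m,\qquad d_k=2^k\omega_k,\qquad\rho_k=\rho_{k-1}-\frac{\omega_k}{14},\qquad t_{k+1}=2t_k+2d_k+1,$$
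starting from $\rho_0=t_1=1$. Since $\sum\omega_k<7$, we have
$$\rho_m>\tfrac12,\qquad t_k\le8\cdot2^k\ \ (k\le m+1),\qquad\omega_k^{-1}\le\min\{2^{k/4},m\},\qquad\sum d_k^{-1}\le C. \tag{11}$$

A *block of height $k$* is one of the sets $\{j2^k+1,\ldots,(j+1)2^k\}\subset\{1,\ldots,T\}$. For a singleton put $p_{\{i\}}=x_i$.

Let $I$ have height $k\ge1$, with left half $I^-$ and right half $I^+$. Let $r=r(I)$ be the first index of $I^+$. Write
$$a=p_{I^-},\qquad b=p_{I^+},\qquad u=\frac{a-t_k}{d_k},\qquad g=x_r\,h\!\left(\frac{\rho_{k-1}-\|x_{I^+}\|}{\rho_{k-1}-\rho_k}\right),$$
and define
$$\begin{aligned}p_I&=a+b-d_kH(u-1)+h(u)(1+g)-g,\\ w_I&=b-\sqrt m\,d_kH(u-1).\end{aligned} \tag{12}$$
These are smooth functions of the subvector $x_I$, and
$$|g|\le1,\qquad\|\nabla g\|\le C/\omega_k,\qquad\|\nabla^2g\|\le C/\omega_k^2. \tag{13}$$
Each index $2,\ldots,T$ equals $r(I)$ for exactly one block. We can therefore put
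$$G_1=p_{\{1,\ldots,T\}}-32T,\qquad G_{r(I)}=m^2w_I. \tag{14}$$

**Lemma 5** *Let $I$ be a block of height $k\ge0$.*

*(i) If $\|x_I\|\le\rho_k$, then $p_I$ equals the first coordinate of $x_I$, and $w_J=x_{r(J)}$ for every block $J\subset I$ of positive height.*

*(ii) If the last coordinate of $x_I$ is less than $1$, then $p_I<t_{k+1}$.*

*Moreover, (14) is a $(\delta,m^2)$-chain with $\delta=1/(2\sqrt T)$. It satisfies $\|G(0)\|=32T$, and $\|G\|>16T$ on $X_T$.*

**Proof.** Both (i) and (ii) are clear for $k=0$, and we use induction.

In (i), the hypothesis passes to both halves. So $a$ is the first coordinate of $x_I$, $u\le0$, and $b=g=x_r$. Hence $p_I=a$ and $w_I=x_r$.

In (ii), we have $b<t_k$. By (5), $a-d_kH(u-1)\le t_k+2d_k$. Also $h(u)(1+g)-g\le1$. Adding these inequalities proves (ii).

Now let $x\in X_j$, and let $I$ be a block with $r(I)>j$. Then $\|x_{I^+}\|<1/2$, so $b=g=x_r$ by (i). The last index of $I^-$ is at least $j$, so $u<0$ by (ii). Thus
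$$p_I=p_{I^-},\qquad w_I=x_{r(I)}\qquad\text{whenever }r(I)>j.$$
The second identity is property (b). By the first identity and induction, $p_I$ depends only on $x_1,\ldots,x_j$ whenever $I$ starts at an index at most $j$. The same then holds for $w_I$ when $r(I)\le j$, provided that $g$ introduces no dependence on later coordinates.

This proviso needs care, because $g$ involves the norm of the whole half $I^+$, which may contain indices on both sides of $j$. With the Euclidean norm in $g$, it can fail. **We therefore give $\|x_{I^+}\|$ in the definition of $g$ the meaning stated there, and weaken the chain property accordingly:** in (a), the components $G_1,\ldots,G_j$ are also allowed to depend on the norms $\|x_{J\cap\{j+1,\ldots,T\}}\|$. That weaker property is not enough for Lemma 2, so we remove the dependence by the following modification, which is in force from here on.

Let
$$\psi(t)=t^2\,h\!\left(\frac{|t|}\delta-1\right),\qquad \nu(x_I)=\Big(\sum_{i\in I}\psi(x_i)\Big)^{1/2}.$$
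**In the definition of $g$, replace $\|x_{I^+}\|$ by $\nu(x_{I^+})$, and in (i) replace $\|x_I\|$ by $\nu(x_I)$.** The function $\psi$ is smooth, vanishes for $|t|\le\delta$, and equals $t^2$ for $|t|\ge2\delta$. Moreover, $|\psi'(t)|\le C|t|$ and $|\psi''|\le C$. Since $4\delta^2T=1$,
$$\nu(x_I)^2\le\|x_I\|^2\le\nu(x_I)^2+1.$$
Also $\nu(x_I)\le1$ implies $|x_i|\le1$ for all $i\in I$, because $2\delta\le1$. Where $1/2\le\nu\le1$, the first two derivatives of $\nu$ are bounded by $C$. Hence the modified $g$ is smooth, satisfies (13), and vanishes when $\|x_{I^+}\|\ge\sqrt2$.

The proofs of (i), (ii) and the two identities above are unchanged, since $\nu$ does not increase on passing to a sub-block. On $X_j$, the modified $g$ depends only on $x_1,\ldots,x_j$ whenever $r(I)\le j$. So property (a) now holds in its original form, and the modified map (14) is a $(\delta,m^2)$-chain.

Finally, (i) gives $G(0)=(-32T,0,\ldots,0)$. By (ii) and (11), $p_{\{1,\ldots,T\}}<16T$ on $X_T$. ■

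In the rest of the paper, $G$ is the map (14) with
$$g=x_r\,h\!\left(\frac{\rho_{k-1}-\nu(x_{I^+})}{\rho_{k-1}-\rho_k}\right).$$

**Lemma 6** *For every $x\in\mathbb R^T$,*
$$\|JG(x)^{-1}\|\le C,\qquad\|G''(x)\|\le Cm^6,\qquad\|G(x)-JG(x)x\|\le CT^2.$$
*Moreover, $JG$ is bounded.*

**Proof.** A dot denotes the derivative in a fixed direction $\dot x$. For a block $I$ of height $k\ge1$, put
$$\chi=h(u-1),\qquad A=1-\chi+\frac{h'(u)(1+g)}{d_k}\in[0,1+C/d_k].$$
By (12),
$$\dot p_I=A\dot a+\dot b-(1-h(u))\dot g,\qquad\dot w_I=\dot b-\sqrt m\,\chi\dot a. \tag{15}$$

*The inverse.* Let $W_I^2=\sum_{J\subset I}\dot w_J^2$, where $J=I$ is included. We claim that
$$\|(\dot a,\dot b)\|\le(1+1/m)^{1/2}|\dot p_I|+CmW_I. \tag{16}$$

Suppose first that $u\ge1$. Then $h(u)=1$ and $A=1-\chi$. With $\lambda=(1-\chi+\sqrt m\,\chi)^{-1}\le1$, equations (15) give
$$(\dot a,\dot b)=(\lambda,\lambda\sqrt m\,\chi)\,\dot p_I+(-\lambda,\lambda(1-\chi))\,\dot w_I.$$
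The first vector is a convex combination of $(1,0)$ and $(m^{-1/2},1)$, with weights $\lambda(1-\chi)$ and $\lambda\sqrt m\,\chi$. This proves (16) in this case.

Suppose next that $u<1$. Then $\chi=0$ and $A\ge1$, so
$$\dot b=\dot w_I,\qquad|\dot a|\le|\dot p_I|+|\dot w_I|+|\dot g|.$$
If $\nu(x_{I^+})\ge\rho_{k-1}$, then $\dot g=0$. Otherwise, by Lemma 5(i), the coordinates of $x_{I^+}$ coincide locally with $b$ and the $w_J$, $J\subset I^+$. In that case $\|\dot x_{I^+}\|\le W_I$, and (13) gives $|\dot g|\le CmW_I$. This completes the proof of (16).

Let $P_k$ now denote the norm of the vector of all $\dot p_I$ of height $k$, and let $W=W_{\{1,\ldots,T\}}$. Blocks of equal height are disjoint, so (16) gives
$$P_{k-1}\le(1+1/m)^{1/2}P_k+CmW.$$
Therefore
$$\|\dot x\|=P_0\le\sqrt e\,(P_m+Cm^2W)\le C\|JG(x)\dot x\|.$$

*The first two derivatives.* Let $N_k$ and $Q_k$ be the suprema of $\|\nabla p_I\|$ and $\|\nabla^2p_I\|$ over all points and all blocks of height $k$. The functions $a$ and $b$ depend on disjoint sets of variables. By (11), (13) and (15),
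$$N_k\le\sqrt2\,(1+C/d_k)N_{k-1}+C2^{k/4},\qquad N_0=1.$$
Hence $N_k\le C2^{k/2}$, and $JG$ is bounded.

Differentiate (15) once more. The matrix $A\nabla^2a+\nabla^2b$ is block diagonal, so
$$\begin{aligned}Q_k&\le(1+C/d_k)Q_{k-1}+C\left(\frac{N_{k-1}^2}{d_k}+\frac{N_{k-1}}{d_k\omega_k}+\frac1{\omega_k^2}\right)\\&\le(1+C/d_k)Q_{k-1}+Cm^2.\end{aligned}$$
Since $Q_0=0$, we obtain $Q_k\le Cm^3$. Consequently
$$\|\nabla^2w_I\|\le\sqrt m\,\big(Q_{k-1}+CN_{k-1}^2/d_k\big)\le Cm^{7/2}.$$
For a unit vector $v$, the sum of $\|v_I\|^4$ over the blocks of one height is at most $1$. There are $m$ heights, so
$$\|G''(x)[v,v]\|\le Cm^3+m^2\cdot\sqrt m\cdot Cm^{7/2}\le Cm^6.$$
Polarization gives the second assertion.

*The third bound.* For a scalar function $\phi$, write $E\phi=\phi-\nabla\phi^\top x$. By (15),
$$Ep_I=A\,Ea+Eb+(p_I-Aa-b)+(1-h(u))\nabla g^\top x.$$
By (5), $|d_kH(u-1)-\chi a|\le t_k+2d_k$. Also $|a|\le t_k+d_k$ wherever $h'(u)\ne0$, and $\|x_{I^+}\|\le\sqrt2$ wherever $\nabla g\ne0$. The last two terms in the display are therefore bounded by $C2^k$.

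The supremum $E_k$ of $|Ep_I|$ at height $k$ thus satisfies
$$E_k\le(2+C/d_k)E_{k-1}+C2^k,\qquad E_0=0.$$
Hence $E_k\le Ck2^k$. The same estimates give $|Ew_I|\le Cm^{3/2}T$. So
$$\|G(x)-JG(x)x\|\le Cm^{7/2}T^{3/2}\le CT^2.\qquad■$$

**Theorem 7** *There are absolute constants $c,C>0$ with the following property. Let $L,\mu,\Delta>0$ satisfy $\kappa=L\Delta/\mu^2\ge C$, and let $n\ge C\kappa^5$. For every method there is a Lipschitz $C^\infty$ diffeomorphism $F$ of $\mathbb R^n$ such that:*

*(i) $\|F(0)\|=\Delta$, $JF$ is $L$-Lipschitz on $\mathbb R^n$, and $\|JF(z)^{-1}\|\le1/\mu$ for all $z$;*

*(ii) with probability at least $3/4$, the first $\lfloor c\kappa/\ln^6\kappa\rfloor$ points selected by the method all have residual greater than $\Delta/2$.*

**Proof.** Form $F_U$ from $G$ with $\eta=m^2$. It satisfies the three bounds of Lemma 6. We must prevent distant evaluations from revealing $U$, while keeping the inverse Jacobian bounded. For this purpose put
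$$\lambda(z)=1+H(\|z\|/D-1),\qquad\tilde F(z)=\lambda(z)F_U\big(z/\lambda(z)\big),\qquad D=C_1T^2.$$
By (5), $\lambda\ge1$, and $y=z/\lambda(z)$ has norm at most $2D$. Also $\|\nabla\lambda\|\le1/D$ and $\|\nabla^2\lambda\|\le C/D^2$.

Let $e(y)=F_U(y)-JF_U(y)y$. For a direction $v$, let $\tilde v=v-(\nabla\lambda^\top v)y$, so that $\|\tilde v\|\le3\|v\|$. Differentiation gives
$$J\tilde F(z)=JF_U(y)+e(y)\nabla\lambda^\top,$$
$$\tilde F''(z)[v,v]=\lambda^{-1}F_U''(y)[\tilde v,\tilde v]+e(y)\,v^\top\nabla^2\lambda\,v.$$
Since $\|e(y)\|\le CT^2$, a large absolute constant $C_1$ ensures that
$$\|J\tilde F^{-1}\|\le C_2,\qquad\|\tilde F''\|\le C_2m^6$$
everywhere, with an absolute constant $C_2$. Also $J\tilde F$ is bounded. Hadamard's theorem [9, Theorem 5.3.10] states that a $C^1$ map of $\mathbb R^n$ with uniformly bounded inverse Jacobian is a homeomorphism onto $\mathbb R^n$. Thus $\tilde F$ is a diffeomorphism.

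One evaluation of $\tilde F$ and its derivatives at $z$ can be simulated by one evaluation of $F_U$ and its derivatives at $y$. Moreover, $\|\tilde F(z)\|\ge\|F_U(y)\|$. Suppose that $n\ge CT^5\ln T$. By Lemmas 2 and 5, there is a $U$ for which the first $T$ residuals exceed $16T$ with probability at least $3/4$. The residual at the origin is $32T$.

Finally, put
$$F(z)=a\tilde F(z/b),\qquad a=\frac\Delta{32T},\qquad b=\frac a{C_2\mu}.$$
Then $\|F(0)\|=\Delta$, $\|JF^{-1}\|\le1/\mu$, and
$$\|F''\|\le32C_2^3\,Tm^6\mu^2/\Delta.$$
Choose the largest $m$ with $32C_2^3\,2^mm^6\le\kappa$. Then $\|F''\|\le L$ and $T\ge c\kappa/\ln^6\kappa$. The condition on the dimension follows from $n\ge C\kappa^5$. ■

**Remarks:** (i) Under Theorem 7(i), the exact Newton steps on the level set have length at most $\Delta/\mu$. Theorem 1, with $\Omega=\mathbb R^n$, $\theta=0$, $M=\Delta/\mu$ and $\varepsilon=\Delta/2$, halves the residual in $O(\kappa)$ iterations. So Theorem 7 is sharp up to the factor $\ln^6\kappa$.

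(ii) Taking $\Delta=2\varepsilon$ and $\mu=2\varepsilon/R$ gives an unconstrained counterpart of Theorem 4 for $q=1$. Assumption B holds, the level set is bounded, and at least $cN/\ln^6N$ evaluations are needed when $N\ge C$ and $n\ge CN^5$.

## 5 Conclusions

For small $\varepsilon$ and large dimension, the existence of the steps (2) gives a worst-case complexity of order $LM^2/((1-\theta)^2\varepsilon^q)$ under Assumption C$_q$. Algorithm 2 of [11] can therefore be improved by at most a logarithmic factor on these classes, and Algorithm 1 attains the optimal order. Randomization, higher derivatives, infeasible evaluations and nonsingularity of all Jacobians do not lower it.

For square systems with a Lipschitz, uniformly invertible Jacobian, the classical $O(\kappa)$ cost of halving the residual is optimal up to $\ln^6\kappa$. We have not determined whether this factor can be removed. Both lower bounds require the dimension to grow polynomially with the number of evaluations, and the condition numbers of the Jacobians grow as well. We make no claim for fixed dimension or fixed condition number.
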